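Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF THE WEIGHTED $L_1$ EXPANSION FOR CONVOLUTION DENSITY ESTIMATORS OF INVERTIBLE LINEAR PROCESSES

**Abstract.** Schick and Wefelmeyer expanded a residual-based convolution estimator for the stationary density of an invertible linear process, with a remainder of order $o_p(n^{-1/2})$ in weighted $L_1$-norms. They assume moments and finite weighted variation for the innovation density, together with conditions on the kernel, the bandwidth and the fitted autoregression. We derive their expansion from one variance bound in a Hilbert space and Taylor's formula, without any tightness argument. The proof needs only some of their hypotheses. In particular, their weighted summability condition on the moving average coefficients can be dropped. For least squares estimators, under their additional fourth moment and tail conditions, we also prove tightness, and we obtain a Gaussian limit if the fitted order is eventually constant or tends to infinity. An example shows that this last proviso cannot be omitted.

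*AMS 2020 subject classification.* Primary: 62G07, 62G20, 62M10.

*Key words and Phrases.* Convolution estimator, martingale projection, bounded variation, residuals, functional central limit theorem.

## 1. Introduction.

A density that is a convolution can often be estimated at the rate $n^{-1/2}$, even when its factors cannot. Results of this kind go back to Frees (1994) for independent data and to Saavedra and Cao (1999) for first-order moving averages. Schick and Wefelmeyer (2007) treat general invertible linear processes in the supremum norm. Truquet (2019) treats nonlinear autoregressions with a finite-dimensional parameter and a smooth innovation density, uniformly on compact intervals. Our subject is the main theorem of Schick and Wefelmeyer (2008b), which concerns weighted $L_1$-norms and allows the innovation density to have jumps.

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. with density $f$, mean zero and variance $\sigma^2$. We observe $X_1,\dots,X_n$, where

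$$X_t=\varepsilon_t+Y_t,\qquad Y_t=\sum_{s=1}^\infty\varphi_s\varepsilon_{t-s},\qquad \sum_{s=1}^\infty|\varphi_s|<\infty .$$

Put $\varphi_0=1$, and let $N$ count the indices $s\ge1$ with $\varphi_s\neq0$. If $N\ge1$, then $Y_0$ has a density $g$, and the density of $X_0$ is $h=f*g$. The process is assumed to be invertible.

(I) *The power series $\phi(z)=\sum_{s\ge0}\varphi_sz^s$ has no zero with $|z|\le1$.*

By Wiener's lemma, $1/\phi(z)=1-\sum_{s\ge1}\varrho_sz^s$ has absolutely summable coefficients, and

$$\varepsilon_t=X_t-\sum_{s=1}^\infty\varrho_sX_{t-s}.\tag{1.1}$$

Given positive integers $p_n$ and estimators $\hat\varrho_1,\dots,\hat\varrho_{p_n}$, put $\hat Y_j=\sum_{i=1}^{p_n}\hat\varrho_iX_{j-i}$ and $\hat\varepsilon_j=X_j-\hat Y_j$. We abbreviate averages by

$$\operatorname{av}A_j=\frac1{n-p_n}\sum_{j=p_n+1}^nA_j .$$

For a kernel $k$ write $k_b(x)=k(x/b)/b$. With a bandwidth $b_n$, the estimator of $h$ is

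$$\hat h=\hat f*\hat g,\qquad \hat f(x)=\operatorname{av}k_{b_n}(x-\hat\varepsilon_j),\qquad \hat g(x)=\operatorname{av}k_{b_n}(x-\hat Y_j).$$

Let $V_u(x)=(1+|x|)^u$. Fix $r\ge0$ and an integer $m\ge1$, and set $V=V_r$. The *$V$-norm* of a signed measure $\mu$ is $\|\mu\|_V=\int V\,d|\mu|$, and likewise for other weights. We identify a function $a$ with the measure $a(x)\,dx$, and denote by $L_V$ the space of functions with finite $V$-norm. Derivatives are taken in the sense of distributions. The remaining assumptions are as follows.

(Q) *For some $\zeta>0$ we have $\sum_{s>p_n}|\varrho_s|=O(n^{-1/2-\zeta})$.*

(R) *The vector $\hat\Delta=(\hat\varrho_i-\varrho_i)_{i\le p_n}$ has Euclidean length $|\hat\Delta|=O_p((q_n/n)^{1/2})$, where $1\le q_n\le p_n$.*

(F) *For some $\xi>2r+3$ we have $E|\varepsilon_0|^\xi<\infty$. Also, $f$ has finite $V_{r+1}$-variation, that is, $f'$ is a signed measure with finite $V_{r+1}$-norm.*

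(K) *The function $k$ has two continuous derivatives, integral one, and vanishing moments of orders $1,\dots,m$. Its $V_{r+m+1}$-norm is finite, and so are the $V_{r+1}$-norms of $k'$ and $k''$.*

(B) *Each of $\ nb_n^{2m+2}$, $\ n^{-1/4-\zeta}b_n^{-1}$, $\ n^{-3/4}p_nq_nb_n^{-2}\ $ and $\ n^{-1/2}p_nq_nb_n^{-1}$ tends to zero.*

The expansion involves

$$\mathbb F_n(x)=\operatorname{av}f(x-Y_j)-h(x),\qquad \mathbb G_n(x)=\operatorname{av}g(x-\varepsilon_j)-h(x),\qquad \nu_i(x)=E[X_0f(x-Y_i)].$$

**Theorem 1.** *Suppose that $N\ge m$ and that (I), (Q), (R), (F), (K) and (B) hold. Then each $\nu_i$ is absolutely continuous with $\nu_i'\in L_V$, and*

$$\Big\|\hat h-h-\mathbb F_n-\mathbb G_n+\sum_{i=1}^{p_n}\hat\Delta_i\nu_i'\Big\|_V=o_p(n^{-1/2}).$$

This contains Theorem 1 of Schick and Wefelmeyer (2008b). Their hypotheses include all of the above. They also require $\sum_s s^\beta|\varphi_s|<\infty$ for some $\beta>1$, the bound $p_nq_nn^{-1+2/\xi}=O(1)$, and more integrability of the kernel.

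Let $\mathbf X_{j-1}=(X_{j-1},\dots,X_{j-p_n})^\top$, $M_n=E[\mathbf X_0\mathbf X_0^\top]$ and $\tilde\Delta=M_n^{-1}\operatorname{av}\mathbf X_{j-1}\varepsilon_j$.

**Theorem 2.** *Let the assumptions of Theorem 1 hold for the least squares estimators, which minimize $\operatorname{av}\hat\varepsilon_j^2$. Suppose also that $E\varepsilon_0^4<\infty$ and $np_n\sum_{s>p_n}\varrho_s^2\to0$. Then the expansion in Theorem 1 remains true with $\tilde\Delta$ in place of $\hat\Delta$, and $n^{1/2}(\hat h-h)$ is tight in $L_V$. If $p_n$ has a limit in $\mathbb N\cup\{\infty\}$, then $n^{1/2}(\hat h-h)$ converges in distribution in $L_V$ to a centered Gaussian element.*

Theorem 2 of Schick and Wefelmeyer (2008b) is stated without the proviso on $p_n$. The proviso holds for every nondecreasing sequence $p_n$, and it follows from (Q) unless the process is an autoregression of finite order. In Section 8 we show that weak convergence can fail without it.

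The only earlier proof of Theorem 1 that we know is the original one. It uses compactness criteria in $L_V$, the central limit theorem in $L_1$, and two tightness results for dependent sums, one of them based on a fourth moment computation. It also needs several covariance inequalities, summability bounds for a family of operators, and rates for kernel estimators from Schick and Wefelmeyer (2008a). We do without all of these. Our tool is the inequality

$$E\big\|\operatorname{av}U_j\,a(\cdot-Z_j)-E[U_0\,a(\cdot-Z_0)]\big\|_H^2\le \frac Cn\|a\|_H^2,\qquad a\in H.\tag{1.2}$$

Here $H$ is a weighted $L_2$-space contained in $L_V$, the variable $Z_j$ is $\varepsilon_j$ or $Y_j$, and $U_j$ is $1$ or $X_{j-i}$. Since (1.2) requires no smoothness of $a$, it serves three purposes. Applied to the kernel, it gives the rates of the kernel estimators. Applied to derivatives, it controls the effect of the residuals. Applied to the difference between a density and its smoothed version, it removes the kernel from the linear terms, which is the step that previously required tightness. A further saving is that bounds uniform in the lag $i$ suffice for Theorem 1, so summability in $i$ need not be proved.

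Several ingredients are borrowed. From Schick and Wefelmeyer (2007, 2008b) we take the decomposition (6.1), the passage from weighted $L_1$ to weighted $L_2$, the Taylor expansion in the residuals, and the gain of one derivative from each nonzero $\varphi_s$. The martingale projections behind (1.2) are those of Gordin (1969) and Hannan (1973). Smoothing by integrating out one innovation is used by Wu and Mielniczuk (2002). The estimate closest to (1.2) that we know is Proposition 4 of Wu (2004), a weighted $L_2$ dependence bound for linear processes with square-integrable $f'$. Here the square-integrability is placed on $a$, so that $f'$ may be a measure, and the factor $X_{j-i}$ is handled by the choice of the innovation that is integrated out.

Section 2 lists elementary inequalities, and Section 3 proves (1.2). Sections 4 and 5 deal with smoothness and with the residuals. Theorem 1 is proved in Section 6 and Theorem 2 in Section 7. Section 8 contains the example.

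## 2. Some inequalities.

The assumptions of Theorem 1 are in force from now on. We write $p,q,b$ for $p_n,q_n,b_n$, and take $n$ so large that $b\le1$ and $p\le n/2$. Constants $C$ do not depend on $n$, on the function $a$, or on the lags $i,l,t$. Let $S_ta=a(\cdot-t)$, and for $c\ne0$ let $f_c$ be the density of $c\varepsilon_0$.

Put $W=V_w$ with $w=\min(r+1,\xi/2-1)$, so that

$$r+\tfrac12<w\le r+1,\qquad 2w+2\le\xi .$$

Let $H$ be the Hilbert space with norm $\|a\|_H=(\int W^2a^2\,dx)^{1/2}$. Since $V/W$ is square-integrable,

$$\|a\|_V\le C\|a\|_H.\tag{2.1}$$

From $V_u(x+y)\le V_u(x)V_u(y)$ we get $\|S_ta\|_V\le V(t)\|a\|_V$ and $\|S_ta\|_H\le W(t)\|a\|_H$, and by integration

$$\|\lambda*\mu\|_{V_u}\le\|\lambda\|_{V_u}\|\mu\|_{V_u},\qquad \|a*\mu\|_H\le\|a\|_H\|\mu\|_W.\tag{2.2}$$

If $a$ and $a'$ have finite $W$-norms, then $a(x)=a'((-\infty,x])=-a'((x,\infty))$ almost everywhere. The first formula for $x<0$ and the second for $x\ge0$ give $W|a|\le\|a'\|_W$. Hence

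$$\|a\|_H^2\le\|a\|_W\|a'\|_W.\tag{2.3}$$

By Taylor's formula with integral remainder, the remainder of order $d$ for $S_ta$ is the convolution of $a^{(d)}$ with a signed measure on $[-|t|,|t|]$ of total variation $|t|^d/d!$. Thus (2.2) gives

$$\Big\|S_ta-\sum_{i<d}\frac{(-t)^i}{i!}a^{(i)}\Big\|_V\le|t|^dV(t)\|a^{(d)}\|_V,\qquad \|S_ta-a\|_H\le|t|W(t)\|a'\|_H.\tag{2.4}$$

In the first inequality $a^{(d)}$ may be a measure.

The function $K=k*k$ has integral one, vanishing moments of orders $1,\dots,m$, and finite $V_{r+m+1}$-norm. With $K_b=k_b*k_b$ we have $K_b*a-a=\int(S_{bt}a-a)K(t)\,dt$. So (2.4) yields

$$\|K_b*a-a\|_V\le Cb^d\|a^{(d)}\|_V,\qquad a\in L_V,\quad 1\le d\le m+1,\tag{2.5}$$

while continuity of translations and dominated convergence yield

$$\|K_b*a-a\|_H\to0,\qquad a\in H.\tag{2.6}$$

Finally, $(1+x^2)W^2(y)\le(1+|x|+|y|)^\xi$. For absolutely summable $c_t$, Minkowski's inequality therefore gives

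$$\sup_lE\Big[(1+\varepsilon_{-l}^2)\,W^2\Big(\sum_{t\ge0}|c_t\varepsilon_{-t}|\Big)\Big]<\infty.\tag{2.7}$$

## 3. A variance bound.

Let $L_2(H)$ be the Hilbert space of $H$-valued random variables with norm $\|A\|_2=(E\|A\|_H^2)^{1/2}$. Let $\mathcal F_j=\sigma(\varepsilon_t:t\le j)$ and $P_j=E(\cdot\,|\mathcal F_j)-E(\cdot\,|\mathcal F_{j-1})$. The $P_j$ are mutually orthogonal projections in $L_2(H)$, and $P_j$ annihilates every function of the innovations that does not involve $\varepsilon_j$.

For a sequence $A_j=\Phi(\varepsilon_j,\varepsilon_{j-1},\dots)$ in $L_2(H)$ put

$$\theta_t=\|P_{-t}A_0\|_2,\qquad\Theta(A)=\sum_{t\ge0}\theta_t .$$

Reverse martingale convergence and the zero-one law give $A_j-EA_0=\sum_{t\ge0}P_{j-t}A_j$. For fixed $t$, the terms $P_{j-t}A_j$ are orthogonal and have norm $\theta_t$. Hence

$$\|\operatorname{av}A_j-EA_0\|_2\le(n-p)^{-1/2}\,\Theta(A).\tag{3.1}$$

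**Lemma 1.** *Let $Z_j=\varepsilon_j$ or $Z_j=Y_j$, and let $U_j=1$ or $U_j=X_{j-i}$ with $i\ge1$. For every $a\in H$, the sequence $A_j=U_jS_{Z_j}a$ satisfies $\Theta(A)\le C\|a\|_H$. In particular, (1.2) holds.*

*Proof.* We have $X_{j-i}=\sum_{s\ge0}\varphi_s\varepsilon_{j-i-s}$. By the triangle inequality it suffices to treat $U_j=1$ and $U_j=\varepsilon_{j-l}$, uniformly in $l\ge1$. If $U_j=1$, ignore all conditions on $l$ below.

Write $Z_0=\sum_{t\ge0}c_t\varepsilon_{-t}$. Let $\tau$ be the smallest index with $c_\tau\ne0$ and $\tau\ne l$. By (2.7),

$$\theta_t\le\|A_0\|_2\le\big(E[U_0^2W^2(Z_0)]\big)^{1/2}\|a\|_H\le C\|a\|_H .$$

We use this bound for $t=l$ and $t=\tau$. For all other $t$ we claim that

$$\theta_t\le C|c_t|\,\|a\|_H,\tag{3.2}$$

which proves the lemma.

If $c_t=0$, then $A_0$ does not involve $\varepsilon_{-t}$, and $\theta_t=0$. This also settles the case in which $\tau$ does not exist. If $c_t\ne0$, then $t>\tau$. Write $Z_0=c_\tau\varepsilon_{-\tau}+c_t\varepsilon_{-t}+Z^*$ and $\bar a=a*f_{c_\tau}$. As $l$ varies, $\tau$ takes at most two values, so (2.2) and (F) give

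$$\|\bar a'\|_H\le\|a\|_H\|(f_{c_\tau})'\|_W\le C\|a\|_H .$$

Neither $U_0$ nor $\mathcal F_{-t}$ involves $\varepsilon_{-\tau}$, so we may integrate out this variable before applying $P_{-t}$. We may then subtract $U_0S_{Z^*}\bar a$, which does not involve $\varepsilon_{-t}$. Thus

$$P_{-t}A_0=P_{-t}\big[U_0S_{Z^*}(S_{c_t\varepsilon_{-t}}\bar a-\bar a)\big].$$

By (2.4) and the independence of $\varepsilon_{-t}$ and $(U_0,Z^*)$,

$$\theta_t^2\le c_t^2\,\|\bar a'\|_H^2\;E[U_0^2W^2(Z^*)]\;E[\varepsilon_{-t}^2W^2(c_t\varepsilon_{-t})].$$

Both expectations are bounded by (2.7), and (3.2) follows. □

## 4. Smoothness of the densities.

For $l,i\ge1$ define signed measures by

$$\gamma_l(B)=E\big[\varepsilon_{-l}\mathbf 1[Y_0\in B]\big],\qquad g_i(B)=E\big[X_{-i}\mathbf 1[Y_0\in B]\big].$$

Then $g_i=\sum_{s\ge0}\varphi_s\gamma_{i+s}$ and $E[X_{j-i}S_{Y_j}a]=a*g_i$. In particular, $\nu_i=f*g_i$.

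**Lemma 2.** *The densities $f$ and $g$ belong to $H$, and $\|g'\|_W$ and $\|h^{(m+1)}\|_V$ are finite. Each $\nu_i$ is absolutely continuous with $\nu_i'=f'*g_i\in L_V$, and*

$$\sup_i\|g_i'\|_V<\infty,\qquad\sup_i\|\nu_i^{(m+1)}\|_V<\infty.$$

*Proof.* Choose a set $J$ of $m$ indices $s\ge1$ with $\varphi_s\ne0$. By independence, $g$ is the convolution of the functions $f_{\varphi_s}$, $s\in J$, with the law of $Y_0-\sum_{s\in J}\varphi_s\varepsilon_{-s}$. This law has finite $W$-norm by (2.7). To take $d\le m$ derivatives of $g$, differentiate $d$ of the $m$ functions once each. Then (2.2) shows that $g,g',\dots,g^{(m)}$ have finite $W$-norms. Hence $h^{(m+1)}=f'*g^{(m)}$ has finite $V$-norm, and $f,g\in H$ by (2.3).

The measure $\gamma_l$ has the same factorization with one factor changed. If $l\notin J$, the last factor acquires the weight $\varepsilon_{-l}$, and its $V$-norm is bounded in $l$ by (2.7). If $l\in J$, then $f_{\varphi_l}(x)$ becomes $xf_{\varphi_l}(x)/\varphi_l$. This function and its derivative have finite $V$-norms by (F), since $(xf)'=f+xf'$.

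Thus the $\gamma_l$ are functions whose derivatives of orders $0,\dots,m$ have $V$-norms bounded in $l$. Since the $\varphi_s$ are absolutely summable, the same holds for the $g_i$. Finally, $\nu_i=f*g_i$ is continuous because $f$ is essentially bounded, and $\nu_i^{(d+1)}=f'*g_i^{(d)}$ for $d=0,\dots,m$. □

## 5. The effect of the residuals.

Let $\mu_n,\hat\mu,\lambda_n,\hat\lambda$ be the empirical measures of $\varepsilon_j,\hat\varepsilon_j,Y_j,\hat Y_j$, respectively, for $j=p+1,\dots,n$. Put

$$\eta_n=n^{-1/2-\zeta}+\frac{pq}{nb}.$$

The last three conditions in (B) say that

$$\eta_n=o(n^{-1/2}),\qquad\eta_n/b=o(n^{-1/4}).\tag{5.1}$$

**Lemma 3.** *Let $a_n\in L_V$ be nonrandom, with $\|a_n'\|_W=O(1)$ and $\|a_n''\|_W=O(1/b)$. Then*

$$\|a_n*(\hat\mu-\mu_n)\|_V=O_p(\eta_n),\qquad\Big\|a_n*(\hat\lambda-\lambda_n)+\sum_{i=1}^p\hat\Delta_i\,a_n'*g_i\Big\|_V=O_p(\eta_n).$$

*Proof.* Put $T_j=\sum_{i>p}\varrho_iX_{j-i}$. By (1.1),

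$$\delta_j:=\hat Y_j-Y_j=\varepsilon_j-\hat\varepsilon_j=\hat\Delta^\top\mathbf X_{j-1}-T_j.\tag{5.2}$$

We treat both assertions at once by writing $\hat Z_j=Z_j\pm\delta_j$, with the upper sign for $Z=Y$ and the lower sign for $Z=\varepsilon$. By (2.4) with $d=2$,

$$\big\|S_{\hat Z_j}a_n-S_{Z_j}a_n\pm\hat\Delta^\top\mathbf X_{j-1}S_{Z_j}a_n'\big\|_V\le CV(Z_j)\big(|T_j|+b^{-1}\delta_j^2V(\delta_j)\big).\tag{5.3}$$

By (Q) and Minkowski's inequality, $(E|T_j|^\xi)^{1/\xi}=O(n^{-1/2-\zeta})$. Hence $E[V(Z_j)|T_j|]=O(n^{-1/2-\zeta})$ by the Cauchy–Schwarz inequality. Next, $|\delta_j|\le e_nB_j$, where

$$e_n=p^{1/2}|\hat\Delta|+n^{-1/2}=O_p\big((pq/n)^{1/2}\big),\qquad B_j=p^{-1/2}|\mathbf X_{j-1}|+n^{1/2}|T_j| .$$

Jensen's inequality gives $E(p^{-1/2}|\mathbf X_{j-1}|)^\xi\le E|X_0|^\xi$, so $EB_j^\xi\le C$. Since $V(e_nB_j)\le V(e_n)V(B_j)$ and $2r+2\le\xi$,

$$\operatorname{av}V(Z_j)\delta_j^2V(\delta_j)\le e_n^2V(e_n)\operatorname{av}(1+|Z_j|+B_j)^{2r+2}=O_p(pq/n).$$

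The average of the right-hand side of (5.3) is therefore $O_p(\eta_n)$.

It remains to replace, in $\sum_i\hat\Delta_i\operatorname{av}X_{j-i}S_{Z_j}a_n'$, each average by its expectation. This expectation is $0$ for $Z=\varepsilon$ and $a_n'*g_i$ for $Z=Y$. Denote the centered averages by $R_1,\dots,R_p$. Lemma 1 and (2.3) give $E\|R_i\|_H^2\le C\|a_n'\|_H^2/n\le C/(nb)$. By (2.1) and (R),

$$\Big\|\sum_{i=1}^p\hat\Delta_iR_i\Big\|_V\le C|\hat\Delta|\Big(\sum_{i=1}^p\|R_i\|_H^2\Big)^{1/2}=O_p\big(n^{-1}(pq/b)^{1/2}\big)=O_p(\eta_n).\qquad\square$$

## 6. Proof of Theorem 1.

Since $\hat h=K_b*\hat\mu*\hat\lambda$, we have

$$\begin{aligned}\hat h-h={}&(K_b*h-h)+K_b*g*(\hat\mu-f)+K_b*f*(\hat\lambda-g)\\&+\big(k_b*(\hat\mu-f)\big)*\big(k_b*(\hat\lambda-g)\big).\end{aligned}\tag{6.1}$$

In this section, orders of magnitude of functions refer to the $V$-norm. By (K), $\|(k_b)^{(d)}\|_W\le Cb^{-d}$ for $d=0,1,2$. Since $f'$ and $g'$ have finite $W$-norms, Lemma 3 applies to each of the sequences $K_b*f$, $K_b*g$ and $bk_b$. Also, (R) and (B) give

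$$\sum_{i=1}^p|\hat\Delta_i|=O_p\big((pq/n)^{1/2}\big)=o_p(n^{-1/4}),\qquad b^m\le b^{(m+1)/2}=o(n^{-1/4}).\tag{6.2}$$

*The bias.* By (2.5) and Lemma 2, $K_b*h-h=O(b^{m+1})=o(n^{-1/2})$.

*The linear terms.* We have $\mathbb G_n=g*(\mu_n-f)$ and $\mathbb F_n=f*(\lambda_n-g)$. Lemma 3 therefore gives

$$\begin{aligned}K_b*g*(\hat\mu-f)&=\mathbb G_n+(K_b*g-g)*(\mu_n-f)+O_p(\eta_n),\\ K_b*f*(\hat\lambda-g)&=\mathbb F_n+(K_b*f-f)*(\lambda_n-g)-\sum_{i=1}^p\hat\Delta_i\,K_b*\nu_i'+O_p(\eta_n).\end{aligned}$$

The remainders are $o_p(n^{-1/2})$ by (5.1). By (2.6), $K_b*g-g$ and $K_b*f-f$ tend to zero in $H$. So Lemma 1 and (2.1) show that the second term in each line is $o_p(n^{-1/2})$. By (2.5) and Lemma 2, $\|K_b*\nu_i'-\nu_i'\|_V\le Cb^m$ for all $i$. In view of (6.2), replacing $K_b*\nu_i'$ by $\nu_i'$ changes the sum by $o_p(n^{-1/2})$.

*The quadratic term.* By (2.3), $\|k_b\|_H^2\le C/b$. Apply Lemma 1 to $k_b$ and Lemma 3 to $bk_b$ to obtain

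$$\begin{aligned}k_b*(\hat\mu-f)&=O_p\big((nb)^{-1/2}+\eta_n/b\big),\\ k_b*(\hat\lambda-g)&=O_p\big((nb)^{-1/2}+\eta_n/b\big)-\sum_{i=1}^p\hat\Delta_i\,k_b*g_i' .\end{aligned}$$

Here $(nb)^{-1}\le\eta_n$, and $\|k_b*g_i'\|_V\le C$ by Lemma 2. So both expressions are $o_p(n^{-1/4})$ by (5.1) and (6.2). By (2.2), their convolution is $o_p(n^{-1/2})$.

Inserting these estimates into (6.1) proves the theorem. □

## 7. Least squares estimators.

We now add the assumptions of Theorem 2. The first two lemmas are known in substance, and we include their short proofs. For the first, see Berk (1974) and Lemma 1 of Schick and Wefelmeyer (2007). The second is a Hilbert space form of Hannan's theorem; see Dedecker and Merlevède (2003), and Dede (2009) for a version in $L_1$.

**Lemma 4.** *We have $|\hat\Delta-\tilde\Delta|=o_p(n^{-1/2})$.*

*Proof.* Put $\hat M_n=\operatorname{av}\mathbf X_{j-1}\mathbf X_{j-1}^\top$. The normal equations $\operatorname{av}\mathbf X_{j-1}\hat\varepsilon_j=0$ and (5.2) give

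$$M_n(\hat\Delta-\tilde\Delta)=(M_n-\hat M_n)\hat\Delta+\operatorname{av}\mathbf X_{j-1}T_j.\tag{7.1}$$

By (I), the spectral density of the process is bounded and bounded away from zero. Hence $M_n^{-1}$ has bounded operator norm, and $ET_j^2\le C\sum_{s>p}\varrho_s^2$. Therefore

$$E|\mathbf X_{j-1}T_j|\le C\Big(p\sum_{s>p}\varrho_s^2\Big)^{1/2}=o(n^{-1/2}).$$

For fixed $s$ and $t$, the products $\varepsilon_{j-s}\varepsilon_{j-t}$, $j\in\mathbb Z$, are uncorrelated with variance at most $E\varepsilon_0^4$. By Minkowski's inequality, each entry of $\hat M_n$ thus has variance at most $C/n$. So $\hat M_n-M_n$ has Frobenius norm $O_p(pn^{-1/2})$, and $|(M_n-\hat M_n)\hat\Delta|=O_p(pq^{1/2}/n)=o_p(n^{-1/2})$ by (R) and (B). □

*Remark 1.* For least squares estimators, (R) with $q_n=p_n$ follows from the other assumptions. Indeed, the bounds above and (7.1) give $|\hat\Delta|\le|\tilde\Delta|+o_p(1)|\hat\Delta|+o_p(n^{-1/2})$ without use of (R), and $E|\tilde\Delta|^2=\sigma^2\operatorname{tr}(M_n^{-1})/(n-p)=O(p/n)$.

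We use the scalar central limit theorem of Billingsley (1961): if $d_j$ are stationary, ergodic, square-integrable real martingale differences, then $n^{-1/2}\sum_{j=1}^nd_j$ converges in distribution to $N(0,Ed_0^2)$.

**Lemma 5.** *Let $A_j=\Phi(\varepsilon_j,\varepsilon_{j-1},\dots)$ belong to $L_2(H)$, with $\Theta(A)<\infty$. Then $n^{-1/2}\sum_{j=1}^n(A_j-EA_0)$ converges in distribution in $H$ to a centered Gaussian element.*

*Proof.* The variables $D_j=\sum_{t\ge0}P_jA_{j+t}$ are stationary and ergodic martingale differences in $L_2(H)$. The sums $\sum_{j=1}^nP_{j-t}A_j$ and $\sum_{j=1}^nP_jA_{j+t}$ differ by $2\min(t,n)$ orthogonal terms of norm $\theta_t$. Hence

$$n^{-1/2}\Big\|\sum_{j=1}^n(A_j-EA_0-D_j)\Big\|_2\le\sum_{t\ge0}\big(2\min(t/n,1)\big)^{1/2}\theta_t\to0 .$$

Let $\mathbb D_n=n^{-1/2}\sum_{j=1}^nD_j$. By the scalar theorem, $\langle u,\mathbb D_n\rangle$ has a centered normal limit for each $u\in H$. It remains to check tightness. Take an orthonormal basis $(u_i)$ of $H$ and positive numbers $\alpha_i\to\infty$ with $\sum_i\alpha_iE\langle u_i,D_0\rangle^2<\infty$. This sum equals $E\sum_i\alpha_i\langle u_i,\mathbb D_n\rangle^2$ for all $n$. The sets $\{u:\sum_i\alpha_i\langle u_i,u\rangle^2\le c\}$ are compact, so Markov's inequality gives tightness. □

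The next lemma lets us read the term $\sum_i\tilde\Delta_i\nu_i'$ through an orthogonal projection.

**Lemma 6.** *The series $\Psi_j=\sigma^{-2}\sum_{l\ge1}\varepsilon_{j-l}\,f'*\gamma_l$ converges in $L_2(H)$, and $E[X_{j-i}\Psi_j]=\nu_i'$ for $i\ge1$. Moreover, $\sum_i\|\nu_i'\|_H^2<\infty$.*

*Proof.* Fix $\tau\ge1$ with $c=\varphi_\tau\ne0$, and put $Y^*=Y_0-c\varepsilon_{-\tau}$. For $l\ne\tau$ we have $\gamma_l(x)=E[\varepsilon_{-l}f_c(x-Y^*)]$. Bessel's inequality, applied for each $x$, gives

$$\sum_{l\ne\tau}\|\gamma_l\|_H^2\le\sigma^2E\|S_{Y^*}f_c\|_H^2<\infty .$$

The function $\gamma_\tau$ is the convolution of $xf_c(x)/c$ with the law of $Y^*$. It lies in $H$ by (2.2), because $f$ is essentially bounded and $E[\varepsilon_0^2W^2(\varepsilon_0)]<\infty$.

By (2.2), the numbers $\|f'*\gamma_l\|_H$ are therefore square-summable, and the orthogonal series $\Psi_j$ converges. We obtain

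$$E[X_{j-i}\Psi_j]=\sum_{s\ge0}\varphi_s\,f'*\gamma_{i+s}=\nu_i'.$$

The last assertion follows from this formula and Minkowski's inequality in $\ell_2$. □

*Proof of Theorem 2.* Lemmas 4 and 6 and the Cauchy–Schwarz inequality give $\|\sum_{i\le p}(\hat\Delta_i-\tilde\Delta_i)\nu_i'\|_H=o_p(n^{-1/2})$. Together with (2.1) and Theorem 1, this proves the expansion.

For $d\in\mathbb N$, let $\Psi_j^{(d)}$ be the orthogonal projection of $\Psi_j$ in $L_2(H)$ onto $\{\sum_{i=1}^dX_{j-i}u_i:u_i\in H\}$. By (1.1), $\Psi_j$ lies in the closure of the union of these increasing subspaces. Thus $\Psi_j^{(d)}\to\Psi_j^{(\infty)}:=\Psi_j$ as $d\to\infty$. By Lemma 6 and the normal equations for this projection,

$$\Psi_j^{(p)}=\sum_{i=1}^p(M_n^{-1}\mathbf X_{j-1})_i\,\nu_i'.$$

The expansion can therefore be written, in $L_V$, as

$$\hat h-h=\operatorname{av}A_j^{(p)}+o_p(n^{-1/2}),\qquad A_j^{(d)}=S_{Y_j}f+S_{\varepsilon_j}g-2h-\varepsilon_j\Psi_j^{(d)}.\tag{7.2}$$

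Suppose $p_n\to d\in\mathbb N\cup\{\infty\}$. By orthogonality of martingale differences,

$$(n-p)^{1/2}\big\|\operatorname{av}(A_j^{(p)}-A_j^{(d)})\big\|_2=\sigma\big\|\Psi_0^{(p)}-\Psi_0^{(d)}\big\|_2\to0 .$$

The sequence $A_j^{(d)}$ is centered. Lemma 1 gives $\Theta(A^{(d)})<\infty$, since the term $\varepsilon_j\Psi_j^{(d)}$ contributes only to $\theta_0$. Now Lemma 5 and (2.1) give the Gaussian limit in $L_V$.

For general $p_n$, every subsequence has a further subsequence along which $p_n$ converges in $\mathbb N\cup\{\infty\}$. The laws of $n^{1/2}(\hat h-h)$ are thus relatively compact. Since $L_V$ is complete and separable, they are tight by Prohorov's theorem. □

## 8. An example.

We show that weak convergence can fail if $p_n$ oscillates. Let $X_t=\vartheta X_{t-1}+\varepsilon_t$ with $0<\vartheta<1$, where $\varepsilon_t+1$ is standard exponential. Take $r=3$, $m=1$, $\zeta=1$, $b_n=n^{-1/3}$, a Gaussian kernel and least squares estimators. Let $p_n=q_n$ alternate between $1$ and $2$. All assumptions of Theorem 2 hold, except that $p_n$ has no limit.

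Consider the continuous functional $\Lambda a=\int x^3a(x)\,dx$ on $L_V$. Integration by parts gives $\Lambda\nu_i'=-3E[X_{-i}Y_0^2]$. Let $\Pi_dY_j^2$ be the projection of $Y_j^2$ onto the span of $X_{j-1},\dots,X_{j-d}$. Then $\Lambda A_j^{(d)}$ equals $Y_j^3+3Y_j+3\varepsilon_j\Pi_dY_j^2$ plus a polynomial in $\varepsilon_j$.

Sum the identity $Y_{j+1}=\vartheta(Y_j+\varepsilon_j)$ and its cube over $j$. This shows that the partial sums of $\Lambda A_j^{(d)}$ differ by $O_p(1)$ from those of the martingale differences

$$D_j^{(d)}=3c\big(Y_j^2\varepsilon_j+Y_j(\varepsilon_j^2-1)\big)+\psi(\varepsilon_j)+3\varepsilon_j\Pi_dY_j^2 ,$$

where $c=\vartheta^3/(1-\vartheta^3)$ and the polynomial $\psi$ does not depend on $d$. The variable $R=(\Pi_2-\Pi_1)Y_0^2$ is orthogonal to $1$ and $Y_0$, and $E[RY_0^2]=ER^2$. Hence

$$E\big(D_0^{(2)}\big)^2-E\big(D_0^{(1)}\big)^2=9(1+2c)\,ER^2 .$$

We have $R\ne0$, because $X_{-2}-\vartheta X_{-1}$ is orthogonal to $X_{-1}$, while

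$$E[(X_{-2}-\vartheta X_{-1})Y_0^2]=\vartheta^3(\vartheta-1)EX_0^3\ne0.$$

By (7.2), $n^{1/2}\Lambda(\hat h-h)$ has normal limits with different variances along even and odd $n$.
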